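\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Why One Laplacian Suffices for the No-Go Theorem\\ of Neural Network Field Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network ensemble can define a quantum field theory only if it is reflection positive. Harvey showed that, in two or more dimensions, this forces a finite, continuous and Euclidean-invariant two-point function to be constant. We give a short proof using only calculus. Reflection positivity is applied once, to the Laplacian of a bump function. This makes the two-point function convex in the logarithm of the distance, and a bounded convex function on the real line is constant. No Fourier transform or spectral representation is needed. The same argument shows that dropping continuity admits nothing new beyond uncorrelated noise, and that dropping finite variance requires at least a logarithmic divergence.
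\end{abstract}

\section{Introduction}
\label{sec:intro}

Neural network field theory treats a network $f_\theta:\R^d\to\R$ with random parameters as a Euclidean field, whose correlators are averages over $\theta$~\cite{HMS,Halverson}. Typical networks have finite variance at each point, whereas a free propagator in $d\ge2$ is infinite there. Harvey~\cite[Theorem~2.1]{Harvey} turned this into a no-go theorem: finite variance, Euclidean invariance, continuity and reflection positivity together leave only a constant field. Our aim is to prove that theorem, with the same assumptions and conclusion, using as little as possible.

We know of two earlier routes to the result. Harvey's proof passes to momentum space by Bochner's theorem and shows that the spatially smeared correlator is convex in Euclidean time. An angular estimate, uniform over all momentum spheres, gives that correlator zero initial slope, and a support argument then confines the spectral measure to the origin. The second route uses the K\"all\'en--Lehmann representation~\cite[Section~6.2]{GJ} to write the two-point function as a positive superposition of free propagators, each divergent at coincident points. It is reviewed by Ferko and Mutchler~\cite[Section~3]{FM}, and Frank~\cite{Frank} points out its relation to Harvey's theorem. This route is brief once the representation is granted, but the representation classifies all invariant reflection-positive two-point functions, and the work lies in proving it. In Minkowski signature, the triviality of fields defined at a point goes back to Wightman~\cite{Wightman}.

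The proof given here stays in position space and uses no representation theorem. It has no slope to estimate, because it never differentiates the two-point function at coincident points. Like Harvey's, it ends by playing convexity against boundedness. The difference is that we obtain convexity in $\log r$, which ranges over the whole line, so that boundedness alone finishes the argument. Two further ingredients are borrowed. Testing positivity on the Laplacian of a scalar field is how the scalar unitarity bound is derived in conformal field theory~\cite{Minwalla}. Convexity in $\log r$ of radial subharmonic functions, and the resulting Liouville theorem, are classical in planar potential theory~\cite[Chapter~2]{Ransford}. What we add is the direct passage from the first of these to the second. Everything we use is proved below.

Section~\ref{sec:obs} states the theorem, Section~\ref{sec:cons} gives two further consequences of the proof, Section~\ref{sec:one} explains why it stops short in one dimension, and Section~\ref{sec:conc} concludes. The complete proof is Appendix~\ref{app:proof}, which depends only on the definitions in Section~\ref{sec:obs}.

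\section{The Obstruction}
\label{sec:obs}

Let $\mu$ be the law of a random function $f:\R^d\to\R$, with two-point function $S_2(x,y)=\E_\mu[f(x)f(y)]$. Choose coordinates in which the reflection hyperplane is $\{x^0=0\}$, and let $\Theta$ change the sign of $x^0$. Two-point reflection positivity is the requirement that
\begin{equation}
  \sum_{a,b}\bar c_a\,c_b\,S_2(\Theta x_a,x_b)\ \ge\ 0
  \label{eq:rp}
\end{equation}
for any finite family of points $x_a$ with $x_a^0>0$ and any $c_a\in\mathbb C$. The following theorem is proved in Appendix~\ref{app:proof}. We keep the labels of~\cite{Harvey}.

\begin{theorem}[Harvey]
\label{thm:main}
Suppose that $d\ge2$ and that
\begin{itemize}
  \item[\rm (R1)] $\E_\mu[f(x)^2]<\infty$ at every point $x$;
  \item[\rm (R2)] $S_2$ is invariant under translations, rotations and reflections;
  \item[\rm (R3)] $S_2$ is continuous;
  \item[\rm (R4)] $S_2$ satisfies \eqref{eq:rp}.
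\end{itemize}
Then $S_2$ is constant, and $f(x)=f(y)$ almost surely for each pair $x,y$.
\end{theorem}

The mechanism is visible in a single plane containing the time axis. Write $S_2(x,y)=K(y-x)$ on that plane, and let $\Delta$ be the two-dimensional Laplacian, whatever the value of $d$. Away from the origin, and up to a smoothing, the three steps of the proof are
\begin{equation}
  \text{(R4)}
  \quad\Longrightarrow\quad \Delta^2K\ge0
  \quad\Longrightarrow\quad \Delta K\ge0
  \quad\Longrightarrow\quad K\text{ is constant}.
\end{equation}
The first says that the state $\Delta f$ has non-negative norm. The other two use only that $K$ is radial and bounded.

\section{Consequences of the Proof in $d\ge2$}
\label{sec:cons}

Until its last lines, the proof involves $S_2$ only at separated points. It therefore also describes what happens when either assumption about coincident points is removed. Both theorems of this section are proved in Appendix~\ref{app:cons}, and neither is needed for Theorem~\ref{thm:main}.

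\subsection{Giving up continuity}

The escapes considered in~\cite{Harvey} relax (R1) or (R2). Relaxing (R3) does not provide a third.

\begin{theorem}
\label{thm:noise}
For $d\ge2$, requirements {\rm (R1)}, {\rm (R2)} and {\rm (R4)} imply that
\[
  S_2(x,y)=\alpha+\beta\,\mathbf 1_{\{x=y\}}
\]
for some constants $\alpha,\beta\ge0$.
\end{theorem}

Every such kernel occurs, as one sees from $f(x)=\sqrt\alpha\,\xi+\sqrt\beta\,\eta_x$ with $\xi$ and all the $\eta_x$ independent standard Gaussians. The extra term is uncorrelated between distinct points and does not propagate.

\subsection{Giving up finite variance}

A non-trivial kernel must instead diverge at short distance, and convexity gives the rate.

\begin{theorem}
\label{thm:log}
Let $d\ge2$, and let $k:(0,\infty)\to\R$ be continuous, and bounded on $[1,\infty)$. If $S_2(x,y)=k(|x-y|)$ satisfies \eqref{eq:rp}, then $s\mapsto k(e^s)$ is convex and non-increasing. Either $k$ is constant, or there is a $c>0$ such that $k(r)\ge c\log(1/r)$ for all sufficiently small $r$.
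\end{theorem}

This is the rate familiar from the K\"all\'en--Lehmann representation, and the massive free propagator in $d=2$ attains it.

\section{One Dimension}
\label{sec:one}

On a line the Laplacian is $d^2/dr^2$, so $\Delta K\ge0$ gives convexity in the distance $r$ itself. Distances fill only a half-line, on which a bounded convex function can decay. The oscillator kernel $e^{-r}$ does so, and it is reflection positive because its reflected matrix $e^{-t_a}e^{-t_b}$ factorises.

In the plane, the same kernel has
\begin{equation}
  \Delta^2e^{-r}=\Big(1-\frac2r-\frac1{r^2}-\frac1{r^3}\Big)e^{-r},
\end{equation}
which is negative at $r=1$. By the identity in \eqref{eq:bilap}, the Laplacian of a sufficiently narrow bump centred at $x^0=1/2$ is then an explicit direction of negative norm.

\section{Conclusion}
\label{sec:conc}

Theorem~\ref{thm:main} follows from one use of reflection positivity and the polar form of the planar Laplacian. The proof also identifies the shape of the violation. For any ensemble with a non-constant kernel obeying (R1)--(R3), a negative direction can be found among the discretised Laplacians of radial bumps in one plane, with only the width, the distance from the mirror and the grid spacing left to choose. Rotation invariance is essential to the argument, which says nothing about the anisotropic escape discussed in~\cite{Harvey}.

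\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

By (R2), $S_2(x,y)=k(|x-y|)$ for a function $k$ on $[0,\infty)$. It is continuous by (R3), and $|k|\le k(0)<\infty$ by (R1) and Cauchy--Schwarz. Since $d\ge2$, we may restrict all points to the $(x^0,x^1)$ plane. Put $K(x)=k(|x|)$ on $\R^2$. For any radial function $F$, we write $F(r)$ for its value at radius $r$.

We use one fact about convexity:
\begin{itemize}
  \item[(C)] A bounded convex function on a half-line $(s_0,\infty)$ is non-increasing.
\end{itemize}
Indeed, a chord of positive slope would force at least linear growth to its right.

\paragraph{Step 1: reflection positivity makes the bi-Laplacian non-negative.}

Let $\varphi\ge0$ be a smooth radial function of integral one, supported in $|x|\le\varepsilon$, and set
\[
  K_\varepsilon=K*\varphi*\varphi .
\]
This function is smooth and radial. It is bounded, and so is $\Delta K_\varepsilon=K*\Delta\varphi*\varphi$.

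Fix $r>2\varepsilon$ and let $z=(r/2,0)$, so that the disc of radius $\varepsilon$ about $z$ lies in $x^0>0$. Apply \eqref{eq:rp} to the points $z+a$ with coefficients $\Delta\varphi(a)$, where $a$ runs over a square grid in $|a|\le\varepsilon$. Since $(z+b)-\Theta(z+a)=2z+b-\Theta a$, the limit of these Riemann sums gives
\begin{equation}
\begin{split}
  0\ &\le\ \iint\Delta\varphi(a)\,\Delta\varphi(b)\,K(2z+b-\Theta a)\,da\,db\\
   &=\ (K*\Delta\varphi*\Delta\varphi)(2z)\ =\ \Delta^2K_\varepsilon(r).
\end{split}
\label{eq:bilap}
\end{equation}
The first equality is the substitution $a\to\Theta a$, $b\to-b$, which leaves the radial function $\Delta\varphi$ unchanged.

\paragraph{Step 2: boundedness makes the Laplacian non-negative.}

On radial functions in the plane $\Delta=r^{-2}(r\partial_r)^2$, which is $e^{-2s}\partial_s^2$ in the variable $s=\log r$. The bounded functions
\[
  u(s)=K_\varepsilon(e^s),\qquad v(s)=\Delta K_\varepsilon(e^s)
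\]
therefore satisfy, for $s>\log2\varepsilon$,
\begin{equation}
  u''=e^{2s}v,\qquad v''=e^{2s}\,\Delta^2K_\varepsilon(e^s)\ge0 .
\end{equation}
By (C), $v$ is non-increasing on this half-line. If $v(s_1)<0$ at some point of it, then $u''(s)\le e^{2s_1}v(s_1)<0$ for all $s\ge s_1$. This sends $u$ to $-\infty$, although $u$ is bounded. Hence $v\ge0$, and $u$ is convex, on $s>\log2\varepsilon$.

\paragraph{Step 3: convexity on the whole line forces a constant.}

As $\varepsilon\to0$, the half-lines $s>\log2\varepsilon$ exhaust $\R$, and $K_\varepsilon(e^s)\to k(e^s)$ by continuity. So $k(e^s)$ is bounded and convex on all of $\R$. By (C), both $k(e^s)$ and $k(e^{-s})$ are non-increasing, so $k$ is constant on $(0,\infty)$.

Continuity at zero shows that the constant is $k(0)$. Thus $S_2$ is constant, and
\[
  \E_\mu\big[(f(x)-f(y))^2\big]=2k(0)-2k(|x-y|)=0
\]
for all $x,y\in\R^d$. \hfill$\square$

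\section{Proofs of Theorems~\ref{thm:noise} and~\ref{thm:log}}
\label{app:cons}

\paragraph{Theorem~\ref{thm:log}.}

Near any point with $|x|>2\varepsilon$, the convolutions in Step~1 sample $K$ only on a compact set that avoids the origin. Hence $K_\varepsilon$ is defined, smooth and radial on $|x|>2\varepsilon$, and \eqref{eq:bilap} holds as before. Since $k$ is bounded on $[\delta,\infty)$ for every $\delta>0$, both $u$ and $v$ are bounded on $(s_0,\infty)$ for every $s_0>\log2\varepsilon$. Step~2 applies on each such half-line. Letting $\varepsilon\to0$ shows that $k(e^s)$ is convex on $\R$, and it is non-increasing by (C).

If $k$ is not constant, choose $r_1<r_2$ with $k(r_1)>k(r_2)$. For $r<r_1$, convexity gives
\[
  k(r)\ \ge\ k(r_1)+\frac{k(r_1)-k(r_2)}{\log(r_2/r_1)}\,\log\frac{r_1}{r},
\]
which implies the stated bound. \hfill$\square$

\paragraph{Theorem~\ref{thm:noise}.}

We still have $S_2(x,y)=k(|x-y|)$ with $|k|\le k(0)$. Applying \eqref{eq:rp} to two points on the time axis, at heights $r/2$ and $r'/2$ and with coefficients $1$ and $-1$, gives
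\[
  k(r)+k(r')\ge2k\big(\tfrac12(r+r')\big),\qquad r,r'>0 .
\]
Continuity on $(0,\infty)$ now follows by Jensen's classical argument~\cite{Jensen}. If $n$ is a positive integer and $n|h|<r$, the sequence $k(r+jh)$, $|j|\le n$, has non-decreasing increments. Therefore
\[
  k(r)-k(r-nh)\ \le\ n\big(k(r+h)-k(r)\big)\ \le\ k(r+nh)-k(r),
\]
and so $|k(r+h)-k(r)|\le2k(0)/n$.

Theorem~\ref{thm:log} now applies, and since $k$ is bounded it equals a constant $\alpha$ on $(0,\infty)$. A single point in \eqref{eq:rp} gives $\alpha\ge0$, and $\beta=k(0)-\alpha\ge0$ because $|k|\le k(0)$. \hfill$\square$

\end{document}
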